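# The Potential Gap Determines the Approximability of Small-Team Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial contracts for a fixed number $n\ge 2$ of agents with positive action costs, in the value and demand query model. Ezra, Feldman, Molina and Schlesinger showed that this problem is hard already for two agents, and separated three sources of hardness. We determine how much utility this hardness costs the principal.

Every contract induces a potential game. The *potential gap* of a class of rewards is the worst-case loss from recommending only equilibria that maximize the potential. We prove that it is exactly the approximation threshold for gross substitutes, XOS and subadditive rewards, and for every class of subadditive rewards with the same closure properties. Any larger ratio is achievable in polynomial time. Any smaller ratio requires exponentially many queries, even when an optimal contract is given. The threshold is $3.146\ldots$ for XOS rewards, $\Theta(\sqrt n)$ for subadditive rewards, and between $5/4$ and $3/2$ for two agents with gross substitutes rewards.

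For XOS and subadditive rewards, selecting an equilibrium and searching for a contract each cost the entire gap on their own. Under small random perturbations of the costs, the first loss persists. The second disappears: given an equilibrium selection oracle, every monotone reward admits a smoothed approximation scheme.

## 1 Introduction

In a combinatorial contract problem, a principal pays agents to take hidden, costly actions, and a set function $f$ maps the chosen actions to her expected reward. With one agent [2], approximation is well understood: value and demand queries give an FPTAS for every monotone $f$ [4]. With several agents [4], a contract defines a game. The principal must then find both a contract and an equilibrium to recommend.

For teams of arbitrary size, submodular rewards admit a constant-factor approximation [4], XOS rewards do not [8], and the ratio for subadditive rewards is $\Theta(\sqrt n)$ [1, 3]. These lower bounds need a growing number of agents, so they say nothing about a team of two or of ten.

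Ezra, Feldman, Molina and Schlesinger [1] showed that small teams are hard as well. They identified three obstacles: there may be many critical contracts, it may be hard to search among them, and it may be hard to select the best equilibrium of a given contract. Each obstacle alone can cause hardness for two agents.

For complement-free rewards, however, the size of the resulting loss was unknown. The best query lower bound we know for a fixed team is their factor $64/63$, far from the known upper bounds. This leaves the following question.

> *How well can the principal of a small team do in polynomial time, and which obstacle is responsible for her loss?*

### 1.1 Our Framework

A contract $\alpha$ gives agent $i$ a share $\alpha_i$ of the reward. The induced game has the potential
$$\Phi_\alpha(S)=f(S)-\sum_i c(S_i)/\alpha_i ,$$
and one demand query returns an equilibrium that maximizes it [4, 6]. Potential maximizers are a classical equilibrium refinement [11], but the principal may prefer another equilibrium.

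Let $\mathrm{OPT}$ be her optimal utility, and let $\mathrm{POT}$ be her optimal utility when she must recommend a potential maximizer. The *potential gap* of a class $\mathcal C$ is
$$\Gamma_n(\mathcal C)=\sup \mathrm{OPT}/\mathrm{POT},$$
taken over $n$-agent instances with $f\in\mathcal C$ and $\mathrm{OPT}>0$. This definition makes no reference to computation.

We call a class *closed* if it contains the one-action functions and is preserved by scaling, convolution and duplication of actions (Definition 2.1). Gross substitutes (GS), XOS and subadditive functions form closed classes. Throughout, costs are positive, $n$ is fixed, and $m$ is the number of actions.

### 1.2 Our Results

**Closed Classes (An Exact Threshold).** Our main result is that, in the worst case, no efficient algorithm improves on potential maximization.

**Theorem 1** (Exact threshold; Theorems 3.1 and 4.1). *Fix $n\ge2$ and a closed class $\mathcal C$ of subadditive rewards.*

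1. *For every $\gamma>\Gamma_n(\mathcal C)$, a deterministic polynomial-time algorithm with value and demand queries finds a $\gamma$-approximation.*
2. *For every $\gamma<\Gamma_n(\mathcal C)$, any randomized $\gamma$-approximation needs $2^{\Omega(m)}$ such queries. This holds even if there are polynomially many critical contracts and the algorithm is told an optimal contract.*

Thus equilibrium selection alone is as costly as all three obstacles together. The same construction shows that equilibrium selection for two agents with GS rewards has no constant-factor approximation with subexponentially many queries (Corollary 4.6). Previously, only a PTAS had been excluded, assuming $\mathrm P\neq\mathrm{NP}$ [1].

**The Complement-Free Hierarchy (Values of the Threshold).** Theorem 1 turns approximability into an extremal question about games. Let $\Lambda=3.146\ldots$ be the larger root of $\Lambda-\ln\Lambda=2$.

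**Theorem 2** (Values of the gap; Section 6). *For every $n\ge2$, $\Gamma_n(\mathrm{XOS})=\Lambda$. For subadditive rewards, $\Gamma_n=\Theta(\sqrt n)$. For gross substitutes, $5/4\le\Gamma_2\le3/2$.*

Some constant upper bound for XOS is implicit in the scaling argument of [5]. For GS rewards, demand queries can be simulated by value queries [14], so our algorithm needs only the latter.

**Search (Equally Costly, but Fragile).** Suppose now that the algorithm has an oracle returning a principal-optimal equilibrium of any contract.

**Theorem 3** (Search alone; Theorem 5.1). *For XOS and for subadditive rewards, beating $\Gamma_n$ requires $2^{\Omega(m)}$ queries even with an equilibrium selection oracle and polynomially many critical contracts.*

The two obstacles behave differently under noise. Multiply each cost by an independent factor $e^{\nu}$, with $\nu$ uniform in $[0,\rho]$.

**Theorem 4** (Perturbed costs; Theorems 5.2 and 5.4). *Given an equilibrium selection oracle, for every monotone reward one can obtain $(1-\varepsilon)\mathrm{OPT}$ with probability $1-\varepsilon$. The number of queries is polynomial in the input size, $1/\rho$ and $1/\varepsilon$. Without this oracle, beating $\Gamma_n$ for XOS or subadditive rewards still requires $2^{\Omega(m)}$ queries when $\rho\le m^{-5}$.*

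Equilibrium selection is tractable for supermodular rewards [1], so these have a smoothed approximation scheme for fixed $n$. In the worst case they admit no finite deterministic polynomial-time approximation unless $\mathrm P=\mathrm{NP}$ [1].

| Rewards | Threshold | Optimal contract given | Selection oracle | Selection oracle, perturbed costs |
|---|---|---|---|---|
| GS | $\Gamma_n(\mathrm{GS})$ | same | at least $64/63$ [1] | $1$ |
| XOS | $3.146\ldots$ | same | same | $1$ |
| Subadditive | $\Gamma_n=\Theta(\sqrt n)$ | same | same | $1$ |

*Table 1: Approximation thresholds for polynomially many queries, with fixed $n\ge2$ and positive costs.*

Two cases remain open. Submodular functions are not closed under convolution [10], so we only place their threshold between $\Gamma_n(\mathrm{GS})$ and $\Lambda$. We also do not prove Theorem 3 or the lower bound of Theorem 4 for GS rewards.

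### 1.3 Our Techniques

**From a Gap to a Lower Bound.** As in Vondrák's symmetry gap theorem [16], we turn an arbitrary finite gap instance into a hard family. Repeating the instance is not enough, because its good equilibrium is then easy to find. We must destroy all equilibria that are far from maximizing the potential, at every contract simultaneously, and then restore one in secret.

We run many projects in parallel and add a few slots that hold spare copies of each action. A joint deviation in a project can now be carried out by exchanging actions with the spares, which the reward function does by itself. The slots have gradually decreasing values, so unilateral incentives force the marginal value of each spare to be close to its price. Every project therefore nearly maximizes the potential. This is a discrete analogue of the fact that equilibria of a smooth concave potential are global maximizers [13].

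To restore the good equilibrium, we forbid a random set of copies from taking part in these exchanges. This only lowers values, and lower values are invisible to demand queries. That way of hiding a set is due to [4].

**Search and Noise.** For Theorem 3 we make the hidden equilibrium depend on an exact indifference, an idea taken from [1]. For Theorem 4 we observe that an equilibrium survives when its own actions become cheaper or other actions become more expensive. This bounds the probability that all good equilibria are fragile, in the spirit of the isolation arguments of smoothed analysis [15].

## 2 Model and Preliminaries

We use the model of [4]. Agent $i\in[n]$ owns a possibly empty set $T_i$ of actions, and $T=\biguplus_iT_i$. Action $j$ costs $c_j>0$, and costs are additive. The reward $f:2^T\to\mathbb Q_{\ge0}$ is monotone, with $f(\emptyset)=0$. We write $S_i=S\cap T_i$ and $S_{-i}=S\setminus T_i$.

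Under a contract $\alpha\in[0,1]^n$, agent $i$ receives $\alpha_if(S)-c(S_i)$. The principal receives $u_P(\alpha,S)=(1-|\alpha|)f(S)$, where $|\alpha|=\sum_i\alpha_i$. We write $\mathsf{NE}(\alpha)$ for the set of pure Nash equilibria.

A *$\gamma$-approximation*, for $\gamma\ge1$, is a pair $(\alpha,S)$ with $S\in\mathsf{NE}(\alpha)$ and $u_P(\alpha,S)\ge \mathrm{OPT}/\gamma$. A contract is *critical* if it is the least contract at which some given profile is an equilibrium [1].

Scaling $f$ and $c$ together changes nothing, so our constructions allow $f>1$. Our algorithms assume that $f\le1$ and that values and costs are rationals with numerators and denominators below a known bound $2^b$.

**Oracle Access.** A value query returns $f(S)$. A demand query at prices $p$ returns a maximizer of $f(S)-p(S)$. A *selection query* at $\alpha$ returns a maximizer of $u_P(\alpha,\cdot)$ over $\mathsf{NE}(\alpha)$. In our lower bounds, oracles break ties lexicographically.

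**Reward Classes.** A function is *XOS* if it is a maximum of nonnegative additive functions. It is *subadditive* if $f(S\cup S')\le f(S)+f(S')$. It is *GS* if, whenever $S$ is demanded and some prices rise, some demanded set retains every action of $S$ whose price did not change. We have GS $\subset$ submodular $\subset$ XOS $\subset$ subadditive [10].

**Definition 2.1** (Closed class). A class is *closed* if it contains every reward on one action and is preserved by positive rational scaling and the following two operations:

- *Convolution:* $S\mapsto\max_{X\subseteq S}\{f(X)+g(S\setminus X)\}$.
- *Duplication:* $S\mapsto f(\pi(S))$, where $\pi$ is a partial map from a new action set to $T$.

For XOS and subadditive functions, closure follows directly from the definitions. For GS functions, both operations are cases of the network induction theorem for $\mathrm M^\natural$-concave functions [12, Section 9.6]; see also [10, 14].

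**Potentials.** For $j\in T_i$ put $p^\alpha_j=c_j/\alpha_i$, which is infinite if $\alpha_i=0$. Then $\Phi_\alpha=f-p^\alpha$. A profile is an equilibrium exactly when its potential is finite and no single agent can increase it. In particular, every $S\in\mathsf{NE}(\alpha)$ satisfies
$$p^\alpha(X)\le f(S)-f(S\setminus X)\qquad\text{for all }X\subseteq S_i. \tag{1}$$
For subadditive $f$, the right side is at most $f(X)$. Define
$$\mathrm{POT}=\sup\{u_P(\alpha,S): |\alpha|\le1,\ S\in\arg\max\Phi_\alpha\}.$$

For a direction $\theta\geq0$ with $|\theta|=1$, let $G_\theta(s)=\max_S\{sf(S)-p^\theta(S)\}$. Then $G_\theta(0)=0$, and $G_\theta(s)=s\max\Phi_{s\theta}$ for $s>0$.

**Lemma 2.2.** *For $0\le s\le s'<1$, we have $G_\theta(s')-G_\theta(s)\le \mathrm{POT}\cdot\ln\frac{1-s}{1-s'}$.*

*Proof.* The function $G_\theta$ is continuous and piecewise linear. Its slope at $x$ is the reward of a potential maximizer at $x\theta$, so it is at most $\mathrm{POT}/(1-x)$. Integrate. ∎

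**Lemma 2.3.** *If $|\alpha|<1$ and $\Phi_\alpha(R)\ge\max\Phi_\alpha-\kappa$, then for every $\delta\in(0,1)$,*
$$u_P(\alpha,R)\le \mathrm{POT}/(1-\delta)+\kappa/\delta .$$

*Proof.* We may assume $s=|\alpha|>0$. Put $\theta=\alpha/s$ and $s'=s+\delta(1-s)$. Evaluating at $R$ gives $G_\theta(s')\ge G_\theta(s)-\kappa+\delta(1-s)f(R)$. By Lemma 2.2, $G_\theta(s')-G_\theta(s)\le \mathrm{POT}\cdot\delta/(1-\delta)$. ∎

**Lemma 2.4.** *Let $f$ be subadditive, $S\in\mathsf{NE}(\alpha)$ and $\alpha_i<s<1$. Then*

- *(a)* $(s-\alpha_i)f(S_i)\le \mathrm{POT}\cdot\ln\frac1{1-s}$;
- *(b)* $(s-\alpha_i)f(S)\le sf(S_{-i})+\mathrm{POT}\cdot\ln\frac{1-\alpha_i}{1-s}$.

*Proof.* The direction that pays only agent $i$ has $G(s)=\max_{X\subseteq T_i}\{sf(X)-c(X)\}\ge sf(S_i)-c(S_i)$. Part (a) follows from (1) and Lemma 2.2.

For (b), monotonicity and equilibrium give $G(\alpha_i)\le\alpha_if(S)-c(S_i)$. Subtract this from the bound on $G(s)$, use $f(S_i)\ge f(S)-f(S_{-i})$, and apply Lemma 2.2. ∎

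## 3 Optimizing over Potential Maximizers

**Theorem 3.1.** *For subadditive rewards and $\varepsilon\in(0,1)$, a deterministic algorithm finds a contract and an equilibrium of utility at least $(1-\varepsilon)\mathrm{POT}$ with $(O(bn^2/\varepsilon^2))^n$ value and demand queries. For fixed $n$ it runs in polynomial time.*

Rounding a contract can change its potential maximizer completely. We therefore first scale the contract up, which creates enough slack to absorb the rounding.

*Proof.* Put $\delta=\varepsilon/3$ and $\eta=\delta^2/(12n^2)$. The grid consists of $0$ and the shares $x$ whose odds $x/(1-x)$ are an integer power of $1+\eta$ in $[2^{-b-1},2^{4b+4}]$. For every grid contract $\beta$ with $|\beta|\le 1$, the algorithm computes a potential maximizer by a demand query, with infinite prices replaced by $2$. It returns the best pair.

We may assume $\mathrm{POT}>0$. By (1), some action has $y=f(\{j\})-c_j>0$, and then $y\ge2^{-2b}$. Paying only its owner, at share $1-y/2$, induces reward at least $y/2$. Hence $\mathrm{POT}\ge2^{-4b-2}$.

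Choose $\alpha$ and $X\in\arg\max\Phi_\alpha$ with $rf(X)\ge(1-\delta)\mathrm{POT}$, where $r=1-|\alpha|$. We may set $\alpha_i=0$ whenever $X_i=\emptyset$. By (1), the other shares are at least $2^{-b}$. For $\tau=1+\delta r$ we have
$$1-\tau|\alpha|\ge(1-\delta)r\ge2^{-4b-4}.$$
We can thus round each positive share $\tau\alpha_i$ down to a grid share $\beta_i$, losing a factor of at most $1+\eta$ in its odds. This gives $\beta_i=\tau\alpha_i/(1+\eta_i)$ with $0\le\eta_i\le\eta(1-\alpha_i)$. Zero shares remain zero.

Let $Y$ be any maximizer of $\Phi_\beta$. Adding $\Phi_\alpha(X)\ge\Phi_\alpha(Y)$ to $\tau\Phi_\beta(Y)\ge\tau\Phi_\beta(X)$, and then using (1), yields
$$\delta r\,(f(Y)-f(X))\ge\sum_i\eta_i\big(p^\alpha(Y_i)-p^\alpha(X_i)\big)\ge-\eta\sum_i(1-\alpha_i)f(X_i).$$

If $\alpha_i\le1/2$, Lemma 2.4(a) with $s=3/4$ gives $f(X_i)\le6\,\mathrm{POT}$. At most one agent has $\alpha_i>1/2$. For him, Lemma 2.4(b) with $s=(1+\alpha_i)/2$ gives
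$$(1-\alpha_i)f(X)\le2f(X_{-i})+2\,\mathrm{POT}\le12n\,\mathrm{POT}.$$
Therefore $rf(Y)\ge rf(X)-\delta\,\mathrm{POT}\ge(1-2\delta)\mathrm{POT}$. Since $1-|\beta|\ge(1-\delta)r$, we obtain $u_P(\beta,Y)\ge(1-3\delta)\mathrm{POT}$. ∎

## 4 Hardness Originating from Equilibrium Selection

**Theorem 4.1.** *Let $\mathcal C$ be a closed class of subadditive rewards, and let $1\le\gamma<\Gamma_n(\mathcal C)$. For infinitely many $m$ there is a family of $n$-agent instances in $\mathcal C$, with $m$ actions and $O(\log m)$-bit data, on which finding a $\gamma$-approximation with probability $2/3$ requires $2^{\Omega(m)}$ value and demand queries. All its instances have the same optimal contracts and the same $m^{O(1)}$ critical contracts.*

The implicit constants depend on $\mathcal C$, $n$ and $\gamma$.

### 4.1 Construction of the Hard Family

We start from a *seed*. This is an instance $(f,c)$ with $t=|T|$ actions and $f(T)>0$, a contract $\alpha^*$ with positive shares and $|\alpha^*|<1$, and a strict equilibrium $S^*$ of $\alpha^*$. Strict means that every unilateral deviation is strictly worse. In this section and the lower bounds of the next, $\Phi$ and $\mathrm{POT}$ refer to the seed.

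Fix integers $K\ge4$ and $q\ge2$, and put $M=2f(T)$ and $\Delta=M/K$. After an arbitrarily small change in $\alpha^*$, no price $p_j^{\alpha^*}$ is a multiple of $\Delta$. The only growing parameter is a multiple $L\ge2K$ of $q$. Put
$$\sigma=L/q,\qquad N=2^{3q+1}L.$$

Replace each action $j$ by $N$ copies with the same owner and cost. We call $j$ their *type*. There are $m=tN=\Theta(L)$ actions.

**Reference Instance.** There are $L$ *projects*, each accepting at most one copy of each type. Each type also has its own *slots*, each accepting one copy:

- $\sigma$ *buffer* slots of weight $M$;
- $K$ *graded* slots of weights $M-\Delta,M-2\Delta,\ldots,0$.

Let $w_1\ge w_2\ge\cdots$ list these weights, followed by zeros, and put $h(z)=\sum_{k\le z}w_k$.

An *allocation* of $S$ sends each copy to a project or a slot, or leaves it idle. If project $\ell$ receives the types $R^\ell\subseteq T$, the value of the allocation is $\sum_\ell f(R^\ell)$ plus the weight of the occupied slots. Let $f_0(S)$ be the maximum value. An allocation uses at most $L+\sigma+K\le2L$ copies of each type.

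**Hidden Instances.** Let $H$ contain $2L$ uniformly random copies of each type, called *hidden*. Define $f_H$ in the same way as $f_0$, with two restrictions:

- a hidden copy of a type in $S^*$ cannot occupy a graded slot;
- a hidden copy of a type outside $S^*$ cannot enter a project.

Clearly $f_H\le f_0$. Both functions are convolutions of duplications of $f$ and of one-action functions. They therefore belong to every closed class containing $f$.

### 4.2 Equilibrium Analysis

Put $\xi=\min\{\Delta,\min_jc_j/2\}$. Call $S$ *stable* at $\alpha$ if $p^\alpha(S)<\infty$ and adding or deleting one copy raises $f_0-p^\alpha$ by at most $\xi$. Every equilibrium under $f_0$ is stable.

**Lemma 4.2.** *Let $S$ be stable at $\alpha$, with $|\alpha|<1$. In an optimal allocation of $S$, every project satisfies $\Phi_\alpha(R^\ell)\ge\max\Phi_\alpha-2t\Delta$. Consequently, for every $\delta\in(0,1)$,*
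$$(1-|\alpha|)f_0(S)\le LB+tKM,\qquad\text{where }B=\frac{\mathrm{POT}}{1-\delta}+\frac{2t\Delta}{\delta}+\frac{tM}{q}.$$

*Proof.* No copy is idle, since deleting it would save more than $\xi$. Thus $S$ has at most $2L<N$ copies of each type.

Suppose that $z_j$ copies of type $j$ are in slots. By optimality they occupy the heaviest ones. Considering the addition of a copy gives $w_{z_j+1}\le p^\alpha_j+\xi$. If $z_j\ge1$, considering a deletion gives $w_{z_j}\ge p^\alpha_j-\xi$. Consecutive weights differ by at most $\Delta$, so
$$z_j\ge1\quad\Longrightarrow\quad w_{z_j}\le p_j^\alpha+2\Delta\ \text{ and }\ w_{z_j+1}\ge p^\alpha_j-2\Delta. \tag{2}$$

Let $R$ maximize $\Phi_\alpha$. Every $j\in R$ has $p_j^\alpha\le f(T)<w_1-\xi$, so $z_j\ge1$. Every $j\in R^\ell$ also has $z_j\ge1$, as otherwise moving its copy to a buffer would gain at least $M-f(T)>0$.

We can therefore change project $\ell$ from $R^\ell$ to $R$ by exchanging copies with the slots. Optimality of the allocation and (2) give
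$$f(R)-f(R^\ell)\le\sum_{j\in R\setminus R^\ell}w_{z_j}-\sum_{j\in R^\ell\setminus R}w_{z_j+1}\le p^\alpha(R)-p^\alpha(R^\ell)+2t\Delta.$$
This is the first claim. For the second, apply Lemma 2.3 to each project. The slots contribute at most $t(\sigma+K)M$. ∎

We next define the hidden equilibrium. Let $z_j^*$ be the number of weights exceeding $p_j^{\alpha^*}$. For $j\in S^*$ we have $p_j^{\alpha^*}\le f(T)<M$, so $z^*_j\ge\sigma$. The profile $S^H$ consists of:

- $L+\sigma$ hidden and $z_j^*-\sigma$ non-hidden copies of each $j\in S^*$;
- $z_j^*$ hidden copies of each $j\notin S^*$.

In each case we take the lexicographically first such copies.

**Lemma 4.3.** *We have $f_H(S^H)\ge Lf(S^*)$. There are $\mu>0$ and a neighborhood of $\alpha^*$, both independent of $L$, such that for every $\alpha$ in this neighborhood:*

1. *$S^H$ is an equilibrium under $f_H$;*
2. *a unilateral deviation that changes the number of copies of some type lowers $f_H-p^\alpha$ by at least $\mu$.*

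*Proof.* For $j\in S^*$, send the hidden copies to the projects and buffers, and the other copies to the best graded slots. For $j\notin S^*$, send all copies to the best slots. This gives
$$f_H(S^H)\ge Lf(S^*)+\sum_jh(z_j^*). \tag{3}$$

Let agent $i$ deviate to $D$, and take an optimal allocation of $D\cup S^H_{-i}$. The restrictions on hidden copies imply that $R^\ell_{-i}\subseteq S^*_{-i}$ for every $\ell$, and that a type $j\notin T_i$ occupies at most $z_j^*$ slots. Let $z_j$ count the occupied slots of type $j\in T_i$, and let $D'$ be the idle part of $D$. Then
$$\begin{aligned}f_H(D\cup S^H_{-i})-p^\alpha(D)\le{}&\sum_\ell\big[f(R^\ell_i\cup S^*_{-i})-p^\alpha(R_i^\ell)\big]+\sum_{j\in T_i}\big[h(z_j)-p_j^\alpha z_j\big]\\&+\sum_{j\notin T_i}h(z_j^*)-p^\alpha(D').\end{aligned}$$

For $\alpha$ near $\alpha^*$, the variable terms are uniquely maximized by $R_i^\ell=S_i^*$, $z_j=z_j^*$ and $D'=\emptyset$. Any other choice loses at least a constant $\mu>0$. This uses, respectively, strictness of $S^*$, the distance of the prices from multiples of $\Delta$, and positivity of the costs.

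By (3), the maximum of the right side is at most $f_H(S^H)-p^\alpha(S_i^H)$. It is attained only if $D$ has the same counts as $S_i^H$. ∎

### 4.3 Oracle Lower Bound

For any fixed set $W$ of at most $2L$ copies of one type, a union bound gives
$$\Pr[\,|W\cap H|\ge\sigma\,]\le2^{2L}(2L/N)^\sigma=2^{-L}. \tag{4}$$

**Lemma 4.4.** *If an optimal $f_0$-allocation of $S$ uses at most $\sigma$ hidden copies of each type, then $f_H(S)=f_0(S)$. Hence $\Pr[f_H(S)\ne f_0(S)]\le t2^{-L}$ for every fixed $S$.*

*Proof.* An optimal allocation uses a type in a project or a graded slot only if all $\sigma$ buffers of that type are full. We can therefore permute the used copies of each type so that the hidden ones are in buffers. The result obeys both restrictions. For the second claim, fix an optimal allocation and apply (4) to the used copies of each type. ∎

**Lemma 4.5.** *Let $g_0$ be a reward, and let $g\le g_0$ be a random reward with $\Pr[g(S)\ne g_0(S)]\le\zeta$ for every $S$. Fix the costs and a deterministic algorithm making at most $Q$ value and demand queries. Except with probability $(Q+n+1)\zeta$, if its output $(\alpha,S)$ on $g$ is an equilibrium under $g$, then it is also an equilibrium under $g_0$.*

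*Proof.* Run the algorithm on $g_0$. Record the sets whose values it requests, the answers to its demand queries, and its output $S$. Also record, for each agent, the profile obtained from $S$ by a best response under $g_0$. Except with the stated probability, $g=g_0$ on all recorded sets.

Assume this event. Since $g\le g_0$, each recorded demand set is also demanded under $g$, and no new ties arise. The run on $g$ is therefore identical. If $S$ is not an equilibrium under $g_0$, a recorded deviation is profitable under $g$ as well. ∎

*Proof of Theorem 4.1.* Take an instance with an optimal pair satisfying $u_P(\alpha^*,S^*)>\gamma\,\mathrm{POT}$. Remove the agents with $S_i^*=\emptyset$, and restore them at the end with empty action sets. This neither increases $\mathrm{POT}$ nor decreases the utility of $S^*$. At least two agents remain, because a single agent's best response maximizes the potential.

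Multiply the costs in $S^*$ by $1-\nu$ and the other costs by $1+\nu$, where $0<\nu\le1/2$. This makes $S^*$ strict. Potential maximizers have total price at most $f(T)$. Hence, at every contract, a new maximizer is within $3\nu f(T)$ of maximizing the old potential. By Lemma 2.3, the inequality $u_P(\alpha^*,S^*)>\gamma\,\mathrm{POT}$ persists for small $\nu$.

We use this instance as the seed. Choose $\delta$, and then $K$ and $q$, so that
$$u_P(\alpha^*,S^*)>\gamma B. \tag{5}$$

By Lemma 4.3, the optimum under $f_H$ is at least $L\,u_P(\alpha^*,S^*)$. By Lemma 4.2, an equilibrium under $f_0$ gives utility at most $LB+O(1)$ under either reward. For large $L$ it is not a $\gamma$-approximation. Lemmas 4.4 and 4.5 thus bound the success probability of a deterministic algorithm by $(Q+n+1)t2^{-L}$. Averaging over a randomized algorithm's coins gives $Q=2^{\Omega(m)}$.

Any two hidden instances differ by a permutation of copies within types. They therefore have the same optimal and critical contracts. The critical contract of a profile depends only on its numbers of hidden and non-hidden copies of each type, so there are at most $(N+1)^{2t}$ of them. ∎

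**Corollary 4.6.** *For two agents with GS rewards, approximating the best equilibrium of a given contract within any constant factor, with probability $2/3$, requires $2^{\Omega(m)}$ value and demand queries.*

*Proof.* Let $v=1/k$ for an integer $k\ge2$. The seed has one action per agent, with values $1$ and $v$, and its reward is the largest selected value. Take $\alpha^*=(1/4,1/4)$ and costs that make the prices $1-v/4$ and $v/4$. The first action alone is a strict equilibrium. The second action alone maximizes the potential, with margin $v/2$.

Choose $K$ odd, so that neither price is a multiple of $\Delta=2/K$, and large enough that $4\Delta<v/2$. By Lemma 4.2, in a reference equilibrium at $\alpha^*$ every project contains only the second action. Its reward is at most $L(v+4/q)+O(1)$, whereas $S^H$ has reward at least $L$. Take $k$ and $q$ large and apply Lemmas 4.4 and 4.5. ∎

## 5 Hardness Originating from Search, and Its Fragility

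In both lower bounds of this section, $\mathcal C$ is the class of XOS or of subadditive rewards. We reuse the seed and parameters from the proof of Theorem 4.1, and let $n\ge2$ count the agents remaining in the seed.

Call agent $i$ *flagged* in $S$ if, for some type $j\in T_i$, the profile has at most $2L$ copies of $j$ and more than $\sigma$ of them are hidden. Every agent is flagged in $S^H$. By (4), a fixed profile has a flagged agent with probability at most $t2^{-L}$.

These two classes tolerate arbitrary small perturbations. For $m$ actions, put $d=m^{-3}$ and
$$\mathrm{pad}(S)=2d\sum_{k=1}^{|S|}(m-k+1)=O(1/m).$$
Its marginals are at least $2d$, and they decrease by $2d$ with each added action. If $\lambda$ takes values in $[0,d]$ and $\lambda(\emptyset)=0$, then $\mathrm{pad}-\lambda$ is normalized, monotone and submodular. Adding it to a member of $\mathcal C$ keeps us in $\mathcal C$.

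### 5.1 Search Alone Costs the Entire Gap

**Theorem 5.1.** *For XOS or subadditive rewards and $1\le\gamma<\Gamma_n$, finding a $\gamma$-approximation with probability $2/3$ requires $2^{\Omega(m)}$ value, demand and selection queries. The hard instances have $O(m)$-bit data and $m^{O(1)}$ critical contracts.*

*Proof.* Give each agent three additional actions, his *options* $k=0,1,2$. Put $d'=d/(2n)$. Option $k$ of agent $i$ costs $k+1$ and has value
$$(k+2)/\alpha_i^*+d'\cdot\mathbf 1[k\ne1].$$
Let $o_i(S)$ be the largest value of an option he selects, or $0$ if he selects none.

Draw a secret $\omega$ uniformly from $\{kd'/2^{L+1}:1\le k\le2^L\}$, and define $\alpha^\omega$ by $1/\alpha_i^\omega=1/\alpha_i^*+\omega$. Index the agents cyclically. If agent $i-1$ is not flagged, let $\lambda_i(S)=0$. Otherwise, $\lambda_i(S)$ depends on the set of options that agent $i$ selects:

| Options | $\{0\}$ | $\{1\}$ | $\{2\}$ | any other set |
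|---|---|---|---|---|
| $\lambda_i$ | $d'+\omega$ | $0$ | $d'-\omega$ | $d'$ |

Define
$$g_0=f_0+\sum_io_i+\mathrm{pad},\qquad g=f_H+\sum_io_i+\mathrm{pad}-\sum_i\lambda_i .$$
Both belong to $\mathcal C$, and $g\le g_0$. At any fixed profile they differ with probability at most $2t2^{-L}$.

When agent $i-1$ is flagged and agent $i$ takes the single option $k$, the quantity $o_i-\lambda_i$ minus the option's price is
$$(k+2)/\alpha_i^*+(k-1)\omega-(k+1)/\alpha_i. \tag{6}$$
This is affine in $k$, and it is constant exactly when $\alpha_i=\alpha_i^\omega$.

*A good equilibrium exists at $\alpha^\omega$.* Consider $S^H$ with every agent taking option $1$. By Lemma 4.3, a deviation that changes the counts of copies loses at least $\mu-o(1)$ in potential. A deviation that takes no option, or several, loses at least $1-o(1)$.

Any other deviation by agent $i$ leaves $\mathrm{pad}$ and (6) unchanged. It keeps the other losses at zero, and by Lemma 4.3 it gains nothing on the copies. For large $L$ this profile is therefore an equilibrium. Since $\alpha^\omega\le\alpha^*$, its utility is at least $L\,u_P(\alpha^*,S^*)$.

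*No new equilibrium exists when all shares differ from the secret.* Suppose that $\alpha_i\ne\alpha_i^\omega$ for all $i$, and let $S$ be an equilibrium under $g$. A best response under $g$ or $g_0$ has at most $2L$ copies of each type, since deleting an idle copy saves a constant and loses $o(1)$.

Suppose that agent $i-1$ is flagged. If agent $i$ takes exactly option $1$, then (6) gives him a profitable deviation. Otherwise $\lambda_i>0$, and agent $i-1$ can replace his hidden copies by non-hidden ones. This does not lower $f_H$, removes $\lambda_i$, and changes nothing else. Both cases contradict equilibrium.

Thus $S$ has at most $\sigma$ hidden copies of each type, and $g(S)=g_0(S)$ by Lemma 4.4. By symmetry, each agent has a best response under $g_0$ that uses no hidden copies. The two rewards also agree after this deviation. Hence $S$ is an equilibrium under $g_0$, with the same reward.

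*Selection queries do not help.* Consider a selection query $\alpha$ in the run on $g_0$, with answer $S$. Except with probability $(2t+n)2^{-L}$, we have $g(S)=g_0(S)$ and $\alpha_i\ne\alpha_i^\omega$ for all $i$. Then $S$ is an equilibrium under $g$, because $g\le g_0$. All equilibria under $g$ are equilibria under $g_0$ with the same reward, so $S$ is still the oracle's answer.

The proof of Lemma 4.5 therefore applies, with $\zeta=(2t+n)2^{-L}$. In an equilibrium under $g_0$, the copies form a stable profile for large $L$, so its utility is at most $LB+O(1)$. We conclude from (5) as before. The options multiply the bound on the number of critical contracts by at most $8^n$. ∎

### 5.2 Perturbed Costs

An adversary now fixes $f$ and nominal costs $\bar c_j$, both with $b$-bit values. The actual costs are $c_j=\bar c_je^{\nu_j}$, where the $\nu_j$ are independent and uniform in $[0,\rho]$, with $0<\rho\le1$. The algorithm sees the actual costs, and equilibria and $\mathrm{OPT}$ refer to them.

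**Theorem 5.2.** *For every monotone reward and $\varepsilon\in(0,1)$, an algorithm making $\mathrm{poly}(m,b,1/\rho,1/\varepsilon)^n$ selection and value queries obtains $(1-\varepsilon)\mathrm{OPT}$ with probability at least $1-\varepsilon$ over the costs.*

Call a pair $(\alpha,S)$ *valid* if $S\in\mathsf{NE}(\alpha)$. Call it *$\delta$-robust* if it remains valid whenever each cost is multiplied by a factor in $[e^{-\delta},e^\delta]$.

**Lemma 5.3.** *Let $\mathcal F$ be the family of pairs whose principal utility lies in a fixed interval. The probability that $\mathcal F$ contains a valid pair but no $\delta$-robust pair is at most $2m\delta/\rho$.*

*Proof.* The vector $x=(\ln c_j)_j$ is uniform in a cube of side $\rho$, and $\mathcal F$ does not depend on it. For $P=(\alpha,S)$, let $Z_P\subseteq\mathbb R^m$ be the set of $x$ at which $P$ is valid. Let $v_{P,j}$ be the $j$th unit vector if $j\notin S$, and its negative if $j\in S$. Moving in direction $v_{P,j}$ never makes a deviation more attractive relative to $S$, so it preserves membership in $Z_P$.

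For $0\le k\le m$, define
$$U_k=\bigcup_{P\in\mathcal F}\Big(Z_P+\delta\sum_{j\le k}v_{P,j}\Big).$$
These sets are semialgebraic in the costs, and hence measurable.

Consider a line parallel to the $k$th axis. On this line, the pairs with $k\in S$ together contribute a left half-line to $U_{k-1}$, and the other pairs contribute a right half-line. Either may be empty or the whole line. Passing to $U_k$ retracts each by $\delta$, so $\Pr[x\in U_{k-1}\setminus U_k]\le2\delta/\rho$.

A valid pair exists exactly when $x\in U_0$, and a robust pair exists when $x\in U_m$. Sum over $k$. ∎

*Proof of Theorem 5.2.* For $\delta\in(0,1)$ chosen below, let the grid consist of $0$ and the powers of $1+\delta$ in $[2^{-b-1},1]$. Make a selection query at every grid contract with $|\alpha|\le1$, and return the best answer.

In a valid pair, active agents have shares at least $2^{-b}$, and the other shares can be set to zero. Dividing a share by a factor has the same effect on incentives as multiplying that agent's costs by it. A robust pair therefore remains valid when its shares are rounded down to the grid. Thus the algorithm does at least as well as every robust pair.

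Let $J=\lceil\varepsilon^{-1}\ln(2^{b+1}/\delta)\rceil$. Apply Lemma 5.3 to the pairs with positive utility, and to those with utility at least $(1-\varepsilon)^k$ for each $k\in[J]$. For an inverse polynomial $\delta$, the total failure probability $2m\delta(J+1)/\rho$ is at most $\varepsilon$.

Suppose that no failure occurs and $\mathrm{OPT}>0$. There is a robust pair with positive utility, and its reward is at least $2^{-b}$. Dividing its shares by $1+\delta$ shows that $\mathrm{OPT}\ge\delta2^{-b-1}\ge(1-\varepsilon)^J$. Hence one of the $J$ thresholds lies in $[(1-\varepsilon)\mathrm{OPT},\mathrm{OPT}]$, and some robust pair reaches it. If $\mathrm{OPT}=0$, the zero contract suffices. ∎

**Theorem 5.4.** *For XOS or subadditive rewards, $1\le\gamma<\Gamma_n$ and $\rho\le m^{-5}$, finding a $\gamma$-approximation with probability $2/3$ under perturbed costs requires $2^{\Omega(m)}$ value and demand queries.*

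*Proof.* Use the construction of Section 4, with its costs as the nominal costs. Let $\lambda(S)=d$ if $S\ne S^H$ and some agent is flagged, and let $\lambda(S)=0$ otherwise. Put $g_0=f_0+\mathrm{pad}$ and $g=f_H+\mathrm{pad}-\lambda$.

After any unilateral deviation from $S^H$, another agent is still flagged. By Lemma 4.3, the deviation loses at least $d$ in potential at $\alpha^*$ if it preserves the counts, and at least $\mu-o(1)$ otherwise. The noise changes the price of any set by $O(m\rho)=o(d)$. Thus, for large $L$, the profile $S^H$ is an equilibrium for every realization of the noise.

Fix a realization. The marginals of $f_0$ are at most $M$, those of $\mathrm{pad}$ are $o(1)$, and each price rises by a factor of $1+o(1)$. Every equilibrium under $g_0$ is therefore stable with respect to the nominal prices, and has utility at most $LB+O(1)$. Apply (5) and Lemma 4.5 with $\zeta=2t2^{-L}$, and average over the noise. ∎

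## 6 The Potential Gap: XOS, Subadditive, and Gross Substitutes Rewards

### 6.1 XOS Rewards

**Proposition 6.1.** *For every $n\ge2$, $\Gamma_n(\mathrm{XOS})=\Lambda$.*

*Proof of the upper bound.* Take an optimal pair $(\alpha,S)$ with positive utility, and normalize $f(S)=1$. Write $A=|\alpha|$ and $U=\mathrm{POT}$. We must show that $1-A\le\Lambda U$.

We begin with a bound for groups of agents, following the scaling argument of [5]. Let $\varphi\le f$ be additive with $\varphi(S)=f(S)$. By (1), $p^\alpha(S_i)\le\varphi(S_i)$. Every group $I$ of agents therefore has $p^\alpha(S_I)\le f(S_I)$, where $S_I=\bigcup_{i\in I}S_i$. Let $x$ be its total share. Applying Lemma 2.2 in the direction of its shares gives
$$(s-x)f(S_I)\le U\ln\frac1{1-s}\qquad\text{for }x<s<1. \tag{7}$$
If $x=0$, this holds because $S_I=\emptyset$.

*Case 1: $A\le1-1/e$.* Apply (7) to all agents, with $s=1-(1-A)/\Lambda$. Then
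$$(1-A)(1-1/\Lambda)\le U(1+\ln\Lambda)=U(\Lambda-1),$$
as required.

*Case 2: $A>1-1/e$ and every share is at most $4A/5$.* Split the agents into two groups whose shares lie in $[A/5,4A/5]$. To do so, take one agent with share at least $A/5$ if there is one, and otherwise add agents until their total reaches $A/5$. Apply (7) to both groups with $s=4/5$. Subadditivity and the convexity of $x\mapsto1/(0.8-x)$ give
$$1-A\le U\ln5\cdot\Big(\frac{1-A}{0.8-0.8A}+\frac{1-A}{0.8-0.2A}\Big)\le1.61\,(1.25+0.55)\,U\le\Lambda U.$$

*Case 3: some agent $i$ has $\alpha_i>1/2$.* This covers all remaining instances. Put $y=1-\alpha_i<1/2$, and write the other agents' total share as $\beta y$, so that $1-A=(1-\beta)y$. Lemma 2.4(b) with $s=1-y/\Lambda$ gives
$$y(1-1/\Lambda)\le(1-y/\Lambda)f(S_{-i})+U\ln\Lambda .$$
After multiplying by $1-\beta$, we see that it suffices to prove
$$(1-\beta)(1-y/\Lambda)f(S_{-i})\le(1+\beta\ln\Lambda)\,U. \tag{8}$$

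Let $\psi(s)=\frac1s\ln\frac1{1-s}$, with $\psi(0)=1$. For $\beta<\kappa\le1$, inequality (7) gives $f(S_{-i})\le U\psi(\kappa y)/(1-\beta/\kappa)$.

The function $1/\psi(s)=\int_0^1(1-s)^x\,dx$ is concave. Hence $(1-y/\Lambda)\psi(\kappa y)$ is a ratio of a positive affine function to a positive concave one. Its maximum on $[0,1/2]$ is attained at an endpoint. This maximum is below $1.17$ for $\kappa=1$, and it equals $1$ for $\kappa=4/7$.

If $\beta\ge1/6$, take $\kappa=1$. Then (8) holds because $1.17<1+(\ln\Lambda)/6$.

If $\beta<1/6$, take $\kappa=4/7$. We need $1-\beta\le(1+\beta\ln\Lambda)(1-7\beta/4)$. This follows from $(1-7\beta/4)\ln\Lambda\ge\frac{17}{24}\cdot1.14>3/4$. ∎

*Proof of the lower bound.* We use an equal-revenue sequence of actions, as in [7]. Fix a rational $R\in(1,\Lambda)$ and a rational $C\in(1,e)$ with $R-\ln R<1+\ln C$. For a small rational $\varepsilon>0$, put
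$$V=R/\varepsilon,\qquad a_k=1-C\varepsilon(1+\varepsilon)^{-k},\qquad v_k=a_k/(1-a_k).$$
Here $k$ runs from $0$ to the first index $k^*$ with $v_{k^*}\ge V$.

Agent 1 has an action $s_1$ of cost $(1-\varepsilon)V$. He also has actions $0,\ldots,k^*$, with costs $c_0=a_0v_0$ and $c_k=c_{k-1}+a_k(v_k-v_{k-1})$. Agent 2 has actions $s_2$ and $s_2'$, each of cost $\varepsilon^2$. The reward is the XOS function
$$f(S)=\max\Big\{V\,\mathbf 1[s_1\in S]+\mathbf 1[s_2\in S],\ \ \max_{k\in S}v_k+\mathbf 1[s_2'\in S]\Big\},$$
where an empty maximum is zero.

Let $E(a)=\max\{0,\max_k(av_k-c_k)\}$. Its slope is zero below $a_0$ and becomes $v_k$ at $a_k$. As $\varepsilon\to0$, we have $E(1-\varepsilon y)=\ln(C/y)+o(1)$, uniformly for $1-\varepsilon y\in[a_0,a_{k^*}]$.

The function $\ln(C/y)-R(1-y)$ has minimum $1+\ln C+\ln R-R>0$. Above $a_{k^*}$ the slope of $E$ is at least $V$, and below $a_0$ the quantity $aV-c(s_1)$ is negative. For small $\varepsilon$, it follows that
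$$E(1-\varepsilon)<1-\varepsilon,\qquad\text{and}\qquad E(a)>aV-c(s_1)\ \text{ for all }a\in[0,1].$$

The first inequality makes $\{s_1,s_2\}$ an equilibrium at $(1-\varepsilon,\varepsilon^2)$, where agent 1 receives utility $1-\varepsilon$. Hence $\mathrm{OPT}\ge(1-\varepsilon)R$.

The second inequality excludes $s_1$ from every potential maximizer. Indeed, a maximizer containing $s_1$ must get its value from the first term of $f$. Replacing $s_1$ by a choice attaining $E(\alpha_1)$, and $s_2$ by $s_2'$, then increases the potential.

A maximizer containing no action $k$ thus has reward at most $1$. A maximizer containing $k$ has $\alpha_1\ge a_k$ and reward at most $v_k+1=1/(1-a_k)$. Therefore $\mathrm{POT}\le1$. Let $\varepsilon\to0$ and $R\to\Lambda$. ∎

### 6.2 Subadditive Rewards

**Proposition 6.2.** *For subadditive rewards, $\lfloor\sqrt n\rfloor/6\le\Gamma_n\le8000\sqrt n$.*

*Proof.* The subadditive algorithm of [1] obtains $\mathrm{OPT}/(8000\sqrt n)$. Each of its candidates is a single-agent best response or a demand set for a block of agents, and is therefore a potential maximizer. This gives the upper bound.

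The lower bound follows the pattern of the examples in [3, 5, 8]. We may assume $k=\lfloor\sqrt n\rfloor\ge4$. Take $k^2$ agents, each with one action of cost $1/(2k^3)$. Let $f(S)=|S|/k^2+1/k$ for $\emptyset\ne S\ne T$, and let $f(T)=1+2/k$. This reward is monotone and subadditive.

Shares of $1/(2k^2)$ sustain $T$, so $\mathrm{OPT}\ge1/2$. If $|\alpha|\le1$, the Cauchy–Schwarz inequality gives $p^\alpha(T)\ge k/2>f(T)$, so $T$ is never a potential maximizer.

Any other equilibrium with at least two active agents pays each of them at least $1/(2k)$. Every equilibrium other than $T$ thus has at most $2k$ active agents, and reward at most $3/k$. Hence $\mathrm{POT}\le3/k$. ∎

### 6.3 Gross Substitutes Rewards

**Proposition 6.3.** *We have $5/4\le\Gamma_2(\mathrm{GS})\le3/2$.*

*Proof.* For the lower bound, consider two tasks. For task $i$, agent $i$ has an action $s_i$ of value $1$ and cost $1/7$. The other agent has an action of value $1/3$ and cost $\varepsilon$. Each task contributes its largest selected value, so the reward is GS. The profile $\{s_1,s_2\}$ is an equilibrium at $(1/7,1/7)$, with utility $10/7$.

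A potential maximizer containing neither $s_i$ has utility at most $2/3$. One containing exactly one has utility at most $\frac67\cdot\frac43=\frac87$. One containing both satisfies $1-1/(7\alpha_i)\ge1/3-7\varepsilon$ for each $i$. Its shares are at least $3/14-O(\varepsilon)$, so its utility is at most $8/7+O(\varepsilon)$. Let $\varepsilon\to0$.

For the upper bound, normalize $\mathrm{POT}=1$, and take an optimal pair $(\alpha,S)$ with $A=|\alpha|\in(0,1)$. We use the best-response monotonicity of GS rewards [9].

Price $T_i$ at $p^\alpha$, price $S_{-i}$ at zero, and give all other actions prohibitive prices. Then $S$ is demanded. After raising the prices on $S_{-i}$, some demanded set $X\subseteq T_i$ contains $S_i$. This $X$ is a potential maximizer when only agent $i$ is paid, so $f(X)\le1/(1-\alpha_i)$. Consequently,
$$\max_{D\subseteq T_i}\Phi_\alpha(D)\le\frac1{1-\alpha_i}-p^\alpha(S_i).$$
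By subadditivity and convexity,
$$\max\Phi_\alpha\le\frac1{1-\alpha_1}+\frac1{1-\alpha_2}-p^\alpha(S)\le\frac{2-A}{1-A}-p^\alpha(S).$$

For $\theta=\alpha/A$ we have $G_\theta(s)\ge sf(S)-Ap^\alpha(S)$. Applying Lemma 2.2 between $A$ and $s=(1+2A)/3$ gives
$$\mathrm{OPT}=(1-A)f(S)\le\frac{3\big(A(2-A)+(1-A)\ln\frac32\big)}{1+2A}.$$
Since $\ln\frac32<0.41$, the right side is at most $3/2$ whenever $2A^2-1.18A+0.18\ge0$. This quadratic has negative discriminant, so the inequality always holds. ∎

## References

[1] T. Ezra, M. Feldman, M. Molina and M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

[2] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Combinatorial contracts. FOCS, 2021.

[3] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Multi-agent contracts. STOC, 2023.

[4] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Multi-agent combinatorial contracts. SODA, 2025. arXiv:2405.08260.

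[5] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358, 2025.

[6] R. Deo-Campo Vuong, S. Dughmi, N. Patel and A. Prasad. On supermodular contracts and dense subgraphs. SODA, 2024.

[7] P. Dütting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. EC, 2019.

[8] M. Feldman, Y. Gal-Tzur, T. Ponitka and M. Schlesinger. Equal-pay contracts. arXiv:2601.15478, 2026.

[9] M. Feldman, Y. Gal-Tzur, T. Ponitka and M. Schlesinger. One action too many: Inapproximability of budgeted combinatorial contracts. arXiv:2511.20110, 2025.

[10] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.

[11] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

[12] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

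[13] A. Neyman. Correlated equilibrium and potential games. *International Journal of Game Theory*, 1997.

[14] R. Paes Leme. Gross substitutability: An algorithmic survey. *Games and Economic Behavior*, 2017.

[15] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.
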